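# The moment order cutoff of the group action channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the group action channel, a signal in $\mathbb R^L$ is observed after a random group element of unknown distribution, a projection to $\mathbb R^K$, and Gaussian noise of variance $\sigma^2$. At high noise the sample complexity is $\sigma^{2\bar d}$, where $\bar d$ is the moment order cutoff of Abbe, Pereira and Singer. We determine $\bar d$ up to a constant factor for generic signals in every representation of every compact connected semisimple group. Without projection, $\bar d$ is bounded in terms of the dimension of the group alone, independently of $L$ and of the distribution. With a generic projection, $\bar d$ has order $\log L/\log K$, under mild conditions on $K$ and on the distribution. No other compact connected group has a bound independent of the representation. As a by-product, the rational invariants of a compact semisimple group are generated by polynomials of bounded degree.

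**Index Terms:** Orbit recovery, multi-reference alignment, sample complexity, Hilbert function.

## I. Introduction

Let $\Theta$ be a compact subgroup of $O(L)$ and $P$ a known $K\times L$ matrix. The *group action channel* of Abbe, Pereira and Singer [1] has outputs
$$Y_i=PG_ix+\sigma Z_i,\qquad i=1,\dots,N. \tag{I.1}$$
Here $x\in\mathbb R^L$ is the signal, the $G_i$ have an unknown distribution $\theta$ on $\Theta$, the $Z_i$ are standard Gaussian, and all the random variables are independent. The task is to estimate the orbit $\Theta x$.

As $\sigma\to\infty$, the number of samples needed grows like $\sigma^{2\bar d}$, where $\bar d$ is the number of moments of $PGx$ that determine the orbit [1]. See [2] for the case of uniform $\theta$ and [3] for more general noise. This reduces the statistical problem to computing $\bar d$, which has been done one family of examples at a time.

For cyclic shifts of a generic signal, $\bar d=3$ when $\theta$ is uniform [4] and $\bar d=2$ when it is aperiodic [5]. Three moments suffice for band-limited functions on several classical groups [6], [7] and for functions on three spherical shells [8]. In the last case two suffice when $\theta$ is generic [9]. Three also suffice in cryo-EM with uniform viewing directions and enough shells [10]. In all these models the signal contains a full range of frequencies.

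Without a full range the situation can be much worse. A signal on the circle with only the frequencies $1$ and $f$ needs order $f$ moments. For a general representation of a fixed group, invariant theory gives bounds that grow polynomially with the highest frequency [11], and no infinite algebraic group has a degree bound for separating invariants that holds in all representations [12]. For generic signals and *finite* groups, Blum-Smith and Derksen [13] bound the degree needed in terms of the degree in which polynomials span all functions on an orbit. Their work is the closest to ours in approach.

We show that the obstruction seen on the circle is abelian. For $SO(3)$, and for every other semisimple group, a bounded number of moments determines a generic signal in every representation. The number remains bounded when each observation is compressed to $L^{\varepsilon}$ generic linear measurements, subject to a nearly necessary condition on multiplicities. To our knowledge, even the first statement is new for the irreducible representations of $SO(3)$.

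## II. The Main Result

Write $M^j_{x,\theta}=\mathbb E[(PGx)^{\otimes j}]$, where $G\sim\theta$.

**Definition II.1** ([1]). The *moment order cutoff* $\bar d(x,\theta)$ is the least $d$ with the following property: if $y\in\mathbb R^L$ and a distribution $\theta'$ on $\Theta$ satisfy $M^j_{y,\theta'}=M^j_{x,\theta}$ for all $j\le d$, then $y\in\Theta x$. If there is no such $d$, the cutoff is infinite.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. We call $\theta$ *spread* if no nonzero polynomial function on $\Theta$ vanishes on its support. On a connected group every distribution with a density is spread, however small its support. The competitor $\theta'$ is always unrestricted.

Let $\kappa$ be the least number of vectors whose orbits span $\mathbb R^L$. Thus $\kappa=1$ when no irreducible summand is repeated. If $K<\kappa$, some $v\ne0$ has $Pgv=0$ for all $g$, and no signal can be recovered.

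**Theorem II.2.** *For each $m\ge1$ there is a constant $C=C(m)$ such that the following holds for every $L$ and every compact connected semisimple group $\Theta\subset O(L)$ of dimension $m$.*

1. *If $P=I$, then a generic $x$ satisfies*
$$\bar d(x,\theta)\le C\qquad\text{for every }\theta.$$
2. *If $\max\{\kappa+C,\ \log^2L\}\le K\le L$, then a generic pair $(x,P)$ satisfies*
$$\bar d(x,\theta)\le C\,\frac{\log L}{\log K}\qquad\text{for every spread }\theta.$$
3. *For every $P$ and $\theta$, a generic $x$ satisfies $(K+1)^{\bar d(x,\theta)}>L-m$.*

*Part 1 also holds for compact groups with semisimple identity component, with $C$ depending in addition on the number of components.*

If $N/\sigma^{2\bar d}\to\infty$, the first $\bar d$ moments can be estimated consistently, and by compactness, matching them over a ball containing $x$ recovers the orbit. The corresponding lower bound is in [1]. The sample complexity is therefore $\sigma^{O(1)}$ in part 1, and its exponent has exact order $\log L/\log K$ in part 2.

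The theorem concerns only this exponent. It does not control the prefactor or the cost of computing an estimator. The tomographic projection of cryo-EM is not generic, and part 2 does not cover it.

### A. The role of semisimplicity

Part 1 characterizes the semisimple groups among compact connected Lie groups.

**Proposition II.3.** *Let $\Theta$ be a compact connected Lie group that is not semisimple, and let $d\ge1$. There is a faithful representation in which, with $P=I$, a generic $x$ has $\bar d(x,\theta)>d$ for every spread $\theta$.*

The proof of part 1 also gives an analogue of Noether's degree bound.

**Corollary II.4.** *If $\Theta\subset O(L)$ is compact, connected and semisimple of dimension $m$, then the field of invariant rational functions on $\mathbb R^L$ is generated by invariant polynomials of degree at most $C(m)$.*

### B. Prior Knowledge

The upper bounds use no knowledge of $\theta$, while the proof of part 3 applies even when $\theta$ is known. In the setting of the theorem, knowing $\theta$ can thus improve the exponent by at most a constant factor.

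For the other connected groups the improvement is unbounded. Indeed, when $P=I$ and $\mathbb E[G]$ is known and invertible, the first moment suffices, and this should be compared with Proposition II.3.

### C. Examples

*1)* Let $SO(3)$ act on the space $\mathcal H_B$ of spherical harmonics of a single degree $B\ge6$, so that $L=2B+1$. By the Clebsch–Gordan rule, the invariants of degrees $1,2,3,4$ have dimensions at most $0,1,1,B+1$. The orbit space has dimension $2B-2>B+3$, so four moments do not suffice for uniform $\theta$. The cutoff nevertheless stays bounded as $B\to\infty$, even with only $B^{1/100}$ generic measurements per sample.

*2)* We have not optimized $C(m)$, but for $SO(3)$ a separate argument gives an explicit value.

**Proposition II.5.** *There is a $B_0$ such that, in every representation of $SO(3)$ whose highest frequency is at least $B_0$ and with $P=I$, a generic $x$ has $\bar d(x,\theta)\le21$ for every $\theta$.*

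*3)* The constant must depend on the group. When $SO(n)$ acts on symmetric matrices by conjugation, the invariants are generated by traces of powers, and the generic cutoff for uniform $\theta$ is $n$.

## III. Proof Techniques

Section III-A eliminates $\theta$ by passing from moments to the equations of the projected orbit. Section III-B shows that equations of low degree distinguish two varieties whose Hilbert functions are comparable to their degrees. Sections III-C and III-D verify this comparison, and semisimplicity is used there. Section III-E shows that a generic projection does not merge orbits, and Section III-F assembles the proof.

For a variety $Y\subset\mathbb C^K$, let $I_d(Y)$ be the space of polynomials of degree at most $d$ that vanish on $Y$. Its codimension among all polynomials of degree at most $d$ is the *Hilbert function* $h_Y(d)$.

For $y\in\mathbb C^L$, let $X_y\subset\mathbb C^K$ and $O_y\subset\mathbb C^L$ be the Zariski closures of $P\Theta y$ and $\Theta y$. They are irreducible when $\Theta$ is connected. For real $y$, the real points of $O_y$ are exactly $\Theta y$, because invariant polynomials separate the orbits of a compact group.

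The number $h_{X_y}(d)$ is the rank of the linear map $f\mapsto(g\mapsto f(Pgy))$, whose entries are polynomials in $(y,P)$. It therefore takes its maximum at generic points.

### A. From moments to equations

**Lemma III.1.** *Let $x,y\in\mathbb R^L$, let $\theta$ be spread, and suppose $h_{X_x}(D)\ge h_{X_y}(D)$. If $M^j_{y,\theta'}=M^j_{x,\theta}$ for all $j\le2D$, then $I_D(X_y)=I_D(X_x)$.*

*Proof.* The space $I_D(X_y)$ is spanned by real polynomials $f$. Each of them satisfies
$$\int f(Pgx)^2\,d\theta(g)=\int f(Pgy)^2\,d\theta'(g)=0.$$
Since $\theta$ is spread, $f$ vanishes on $X_x$. Hence $I_D(X_y)\subset I_D(X_x)$, and the hypothesis on Hilbert functions forces equality. ∎

### B. Separating varieties in low degree

The next argument is Castelnuovo's method [14, Ch. III]. Upper and lower bounds on Hilbert functions are compared in a similar spirit in [15]. We use three facts about an irreducible complex projective variety $Y$ of dimension $q$.

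- **(F1)** $h_Y(d)\le\deg Y\binom{d+q}{q}$ [16].
- **(F2)** If $Y$ spans $\mathbb P^{q+r}$, then $\deg Y\ge r+1$.
- **(F3)** In that case a generic $\mathbb P^r$ meets $Y$ in $\deg Y$ points, any $r+1$ of which are linearly independent. This is the general position theorem [14, §III.1] combined with Bertini's theorem.

**Lemma III.2.** *For each $n$ there is $C_n$ with the following property. Let $Y,Y'\subset\mathbb C^K$ be irreducible, of dimension at most $n$ and degree at most $\delta$, and let $k\ge1$. If $I_D(Y)=I_D(Y')$ for some*
$$D\ge C_n\,k\left(1+\frac{k^n\delta}{h_Y(k)}\right),$$
*then $Y=Y'$.*

*Proof.* Put $h=h_Y(k)$, $\delta'=k^n\delta$ and $d=\lfloor D/k\rfloor$. Replace $Y,Y'$ by the images of their projective closures under the $k$-th Veronese embedding. The images have degree at most $\delta'$. They span the same $\mathbb P^{h-1}$, because the original ideals agree in degree $k$. Their ideals agree in degree $d$, so
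$$h_Y(d)=h_{Y'}(d)=h_{Y\cup Y'}(d). \tag{III.1}$$

Suppose $Y\ne Y'$. Let $q$ be the larger of the two dimensions, which is positive since the spans agree. Let $Z$ be the union of those among $Y,Y'$ that have dimension $q$. Put $r=h-1-q$, so that $r+1\ge h/(n+1)$. A generic $\mathbb P^r$ meets $Z$ in a set $\Gamma$ of $\deg Z$ points, made up of one or two parts as in (F3).

We claim that, for some $d_0=O_n(1+\delta'/h)$ and each $p\in\Gamma$, there is a form of degree $d_0$ that vanishes on $\Gamma\setminus\{p\}$ and not at $p$. If $r=0$, then $\Gamma$ is one point and there is nothing to prove.

Otherwise, remove $p$ and divide each part into as few groups as possible of size at most $\lfloor(r+1)/2\rfloor$. By (F3), two groups from the same part have disjoint spans, so at most one group in each part has $p$ in its span. Such a group is linearly independent. Remove from it a point that occurs in the expansion of $p$, and make that point a group of its own. Now no group has $p$ in its span, so each lies in a hyperplane that misses $p$. The product of these hyperplanes proves the claim.

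Thus $h_\Gamma(j)=\deg Z$ for $j\ge d_0$. A generic hyperplane section $Z'$ of $Z$ satisfies $h_Z(j)-h_Z(j-1)\ge h_{Z'}(j)$. For large $C_n$ we have $d\ge2nd_0$, and $q$ applications of this inequality give
$$h_Z(d)\ge\deg Z\binom{d-d_0+q}{q}>\frac12\deg Z\binom{d+q}{q}. \tag{III.2}$$

If both varieties have dimension $q$, one of them has degree at most $\frac12\deg Z$. Then (III.1) and (III.2) contradict (F1).

If the dimensions differ, apply (F2) to $Z$ and (F1) to the other variety. We obtain
$$\frac{r+1}{2}\binom{d+q}{q}<\delta'\binom{d+q-1}{q-1}.$$
Hence $d<2n(n+1)\delta'/h$, which is false for large $C_n$. ∎

### C. Decay of characters

In this subsection and the next, $\Theta$ is connected and semisimple. We replace it by its simply connected cover $\Theta_1\times\dots\times\Theta_s$, where $\Theta_j$ is simple of dimension $m_j$ and carries the Killing metric. There are finitely many such covers in each dimension, so the positive constants $c,C,\alpha$ below depend only on $m$.

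Let $t_j(g)$ be the distance from $g_j$ to the finite center of $\Theta_j$. For an irreducible complex representation $\pi$ with highest weight $(\lambda_1,\dots,\lambda_s)$, put
$$\varphi(g)=\frac{\operatorname{tr}\pi(g)}{\dim\pi},\qquad\tau(g)=\max_j|\lambda_j|\,t_j(g).$$

**Lemma III.3.** *The following hold uniformly in $\pi$ and $g$, with $\tau=\tau(g)$.*

1. *$|\varphi(g)|\le C(1+\tau)^{-\alpha}$.*
2. *For each $\omega\in\{1,-1\}$, at least a fraction $c$ of the eigenvalues of $\pi(g)$ lie at distance at least $c\min(\tau,1)$ from $\omega$.*

*Proof of 1.* The function $\varphi$ is a product over the simple factors, and each factor has modulus at most $1$. We may therefore assume that the group is simple and $\lambda\ne0$. Let $\Lambda$ be $\lambda$ plus the half-sum of the positive roots, and fix a small $t_0>0$.

Suppose first that $t(g)\le t_0$. Write $g=z\exp\xi$ with $z$ central and $|\xi|=t(g)$. Kirillov's character formula [17] gives
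$$|\varphi(g)|\le C\left|\int_\Theta e^{i\langle\Lambda,\operatorname{Ad}_u\xi\rangle}\,du\right|.$$
The phase belongs to the fixed finite-dimensional space of matrix coefficients of the adjoint representation. By Schur orthogonality its $L^2$ norm is at least $c\tau$. A nonzero element of this space is analytic and nonconstant, so at each point it has a nonvanishing derivative of positive order. Van der Corput's lemma [18, Ch. VIII, §2.2] then gives decay as a power of the norm. By compactness of $\Theta$ and of the unit sphere of the space, the bound $C\tau^{-\alpha}$ holds uniformly.

Now suppose that $t(g)>t_0$, with $g$ in a maximal torus. We use Weyl's formula, as in the pointwise estimates of [19]. Some root $\beta$ has $|1-e^\beta(g)|\ge c_0$. By pigeonholing there is $b\in[c,c_0/2]$ such that no root has $|1-e^\beta(g)|\in(b,2b]$. The roots with $|1-e^\beta(g)|\le b$ then form a proper closed subsystem $\Psi$.

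Group the terms of Weyl's character formula by cosets of the Weyl group of $\Psi$. Each group is a character for the root system $\Psi$, up to sign, divided by factors of modulus at least $b$. Bound these characters by their dimensions and divide by Weyl's formula for $\dim\pi$. The result is
$$|\varphi(g)|\le C\max_w\prod_{\beta>0,\ \beta\notin\Psi}|\langle w\Lambda,\beta^\vee\rangle|^{-1},$$
where $w$ runs over the Weyl group. Every $\langle w\Lambda,\beta^\vee\rangle$ is a nonzero integer.

The span of the roots outside $\Psi$ is stable under the reflections of $\Psi$. Hence every root lies in this span or is orthogonal to it, and by irreducibility the span is the whole space. One of the integers above is therefore at least $c|\Lambda|$ in modulus, and $|\varphi(g)|\le C/|\lambda|\le C/\tau$.

*Proof of 2.* Suppose $\tau\le1/s$. Write $g=z\exp\xi$ with $z$ central and $|\xi_j|=t_j(g)$. Up to a common factor, the eigenvalues are $e^{i\mu(\xi)}$, where $\mu$ runs over the weights. The numbers $\mu(\xi)$ have modulus at most $s\tau$ and mean zero. By the formula for the Casimir eigenvalue, their mean square is at least $\tau^2/m$. So a fraction $c$ of them exceed $c\tau$ and a fraction $c$ lie below $-c\tau$. One of the two corresponding sets of eigenvalues is at distance at least $c\tau$ from $\omega$.

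For $\tau>1/s$ it suffices to show that $|\varphi(g)|\le1-c$, and again we may assume the group simple. By part 1 there is $\tau_1$ such that $|\varphi|\le1/2$ wherever $\tau\ge\tau_1$. Let $1/s<\tau(g)<\tau_1$ and put $e=\lceil s\tau_1\rceil$. If $|\lambda|$ is large, then $g$ is close to the center and $\tau(g^e)=e\tau(g)\ge\tau_1$. Since $|u^e-v^e|\le e|u-v|$ on the unit circle,
$$\tfrac12\le1-|\varphi(g^e)|\le e^2\,(1-|\varphi(g)|).$$
The finitely many remaining $\lambda$ are handled by compactness, since only central elements act by scalars. ∎

The complexification of a real irreducible representation is either irreducible or the sum of an irreducible representation and its dual. Duality preserves each $|\lambda_j|$, so $\tau$ is well defined and the lemma holds for real irreducible representations too.

### D. The Hilbert function of a projected orbit

Decompose $\mathbb R^L$ into orthogonal irreducible summands. Let $B_j$ be $1$ plus the largest $|\lambda_j|$ among them. Let $n$ be the largest dimension of an orbit, and put
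$$\Delta=\prod_jB_j^{m_j}.$$

**Lemma III.4.**

1. *For all $y\in\mathbb C^L$ and all $P$, we have $\dim X_y\le n$ and $\deg X_y\le C\Delta$.*
2. *There is $K_0=K_0(m)$ such that, if $K\ge\max(K_0,\log^2L)$, then for some integer $1\le k\le C(1+\log L/\log K)$ a generic pair $(x,P)$ satisfies*
$$h_{X_x}(k)\ge c\,k^n\Delta.$$

*Proof of 1.* The dimension bound is clear. Embed the complexification of $\Theta_j$ in a matrix space through the sum of its fundamental representations. A representation of highest weight $\lambda_j$ occurs in a tensor product of at most $C|\lambda_j|$ fundamental ones. Each coordinate of $Pgy$ is thus a polynomial of degree at most $CB_j$ in the entries of $g_j$.

Hence $X_y$ is the closure of a linear image of the corresponding Segre–Veronese embedding of the complexified group. That embedding has degree at most $C\Delta$, and linear maps do not increase degree [20].

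*Proof of 2.* By semicontinuity of rank it is enough to find one such pair $(x,P)$. We choose it at random, so that distant group elements give nearly orthogonal images, as happens for random signals under cyclic shifts [21]. We then apply a polynomial to the Gram kernel and bound its rank from below, as in [22].

Put $a=s(m+1)$ and let $L_0=L_0(m)$ be large. Call a summand *large* if its dimension is at least $L_0$. Call a factor $\Theta_j$ *active* if it acts nontrivially on some large summand. By Weyl's dimension formula, a summand of dimension $\ell$ has $|\lambda_j|\le C\ell$. Thus $B_j\le C$ for inactive $j$. For each active $j$ we can choose a large summand $U_j$ with $|\lambda_j|\ge cB_j$.

*Step 1: two estimates for one summand.* Let $U$ be a large summand of dimension $\ell$, and let $u$ be a standard Gaussian vector in $U$. Let $Q$ be an independent standard Gaussian matrix with $K'=\lfloor(K-m)/s\rfloor$ rows. Fix $g$ and write $\tau=\tau(g)$, so that $\tau\le C\ell$.

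Let $\vartheta_0\in[0,\pi/2]$ be the angle between the lines through $u$ and $gu$. Let $\vartheta$ be the angle between the lines through $Qu$ and $Qgu$. We claim that, for $r=\lceil C_1(1+\log L/\log K)\rceil$ with $C_1$ large,
$$\mathbb E\cos^{8r}\vartheta\le C(1+\tau)^{-2a},\qquad\mathbb E\sin^{-2a}\vartheta\le C\min(\tau,1)^{-2a}. \tag{III.3}$$

The function $v\mapsto\langle v,gv\rangle$ is $2$-Lipschitz on the unit sphere and has mean $\varphi(g)$. Concentration on the sphere and Lemma III.3(1) give, for a large enough fixed $p$,
$$\mathbb E\cos^p\vartheta_0\le C\big(|\varphi(g)|^p+\ell^{-p/2}\big)\le C(1+\tau)^{-2a}.$$

Given $u$, the pair $(Qu,\pm Qgu)$ is a multiple of $(z,\ z\cos\vartheta_0+z'\sin\vartheta_0)$, with $z,z'$ independent standard Gaussian vectors in $\mathbb R^{K'}$. Outside an event of probability $CL^{-2a}$, both vectors have norm within ten percent of $\sqrt{K'}$, and $|\langle z',z\rangle|\le C|z|\sqrt{\log L}$. Since $\log L\le\sqrt K$, we then have
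$$\cos\vartheta\le2\cos\vartheta_0+CK^{-1/4}.$$
If $8r\ge p$ and $K_0$ is large, it follows that $\cos^{8r}\vartheta\le(4\cos\vartheta_0)^p+K^{-r}$. For large $C_1$ we have $K^{-r}\le L^{-2a}\le C(1+\tau)^{-2a}$. This proves the first estimate.

For the second, observe that
$$\sin^2\vartheta_0\ge\min_\pm\frac{|gu\mp u|^2}{2|u|^2}.$$
By Lemma III.3(2), $|gu\mp u|\ge c\min(\tau,1)\,|\Pi_\pm u|$ for orthogonal projections $\Pi_\pm$ of rank at least $c\ell$. The ratios $|u|/|\Pi_\pm u|$ have bounded moments of order $2a$ when $L_0$ is large.

Also $\sin\vartheta\ge(s_2/s_1)\sin\vartheta_0$, where $s_1\ge s_2$ are the singular values of $Q$ on the plane spanned by $u$ and $gu$. Given $u$, these are the singular values of a $K'\times2$ Gaussian matrix, so $\mathbb E(s_1/s_2)^{2a}\le C$ when $K_0$ is large. This proves (III.3).

*Step 2: a peaked polynomial.* Define $F$ by
$$F(\cos\vartheta)=\cos^{2r}\vartheta\left(\frac{\sin r\vartheta}{r\sin\vartheta}\right)^{2a}.$$
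It is an even polynomial of degree at most $Cr$, with $F(1)=1$ and $|F|\le1$ on $[-1,1]$. By Cauchy–Schwarz and (III.3),
$$\mathbb E\,F(\cos\vartheta)^2\le C(1+\tau)^{-a}\big(1+r\min(\tau,1)\big)^{-a}\le C(1+r\tau)^{-a}. \tag{III.4}$$

*Step 3: the active factors.* Let $x$ be standard Gaussian in $\mathbb R^L$. For each active $j$ take an independent matrix $Q_j$ as in Step 1, and put $z_j(g)=Q_jgx_{U_j}$, where $x_{U_j}$ is the component of $x$ in $U_j$. Consider the kernel
$$\mathcal K(g,g')=\prod_{j\text{ active}}F\left(\frac{\langle z_j(g),z_j(g')\rangle}{|z_j(g)|\,|z_j(g')|}\right).$$
Hölder's inequality, the bound $|F|\le1$ and (III.4) give
$$\mathbb E\,\mathcal K(g,g')^2\le C\prod_{j\text{ active}}\big(1+rB_j\,t_j(g'g^{-1})\big)^{-m-1}.$$
The centers are finite, so integration against Haar measure shows that, with positive probability,
$$\iint\mathcal K^2\le C\prod_{j\text{ active}}(rB_j)^{-m_j}\le\frac{C}{r^{m'}\Delta}. \tag{III.5}$$
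Here $m'$ is the total dimension of the active factors.

Let $\mathcal U$ be the space of functions on $\Theta$ that are polynomials of degree at most $s\deg F$ in the coordinates of the $z_j$. Since $F$ is even, the range of the integral operator with kernel $\mathcal K$ lies in $\mathcal U/\prod_j|z_j|^{\deg F}$. This operator is symmetric, has finite rank, and has trace $1$ because $\mathcal K(g,g)=1$. Cauchy–Schwarz on its eigenvalues and (III.5) yield
$$\dim\mathcal U\ge\operatorname{rank}\mathcal K\ge\left(\iint\mathcal K^2\right)^{-1}\ge c\,r^{m'}\Delta.$$

*Step 4: the inactive factors.* Let $\Theta''$ be their product. Functions in $\mathcal U$ do not depend on $\Theta''$. Almost surely $\Theta x$ has dimension $n$, so $\Theta''x$ has dimension $n''\ge n-m'$.

Choose $n''$ linear forms that are local coordinates on $\Theta''x$ at $x$. They remain local coordinates on $\Theta''g'x$ for $g'$ near the identity in the active factors. Consequently, their monomials of degree at most $r$, multiplied by a basis of $\mathcal U$, are linearly independent functions on $\Theta$.

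Let $P$ consist of these forms, the blocks $Q_j$ composed with the projections onto $U_j$, and zero rows. With $k=s\deg F+r\le Cr$ we obtain
$$h_{X_x}(k)\ge c\,r^{m'+n''}\Delta\ge c\,k^n\Delta.\qquad∎$$

### E. A generic projection does not merge orbits

**Lemma III.5.** *Let $\Theta$ be compact and connected of dimension $m$, and let $\kappa+(m+2)^2\le K\le L$. For generic $(x,P)$, every $y\in\mathbb R^L$ with $X_y=X_x$ lies in $\Theta x$.*

*Proof.* The varieties involved have bounded degree, so the set of exceptional pairs is semialgebraic. It is therefore enough to show that it has measure zero.

A generic $x$ has an orbit of the largest dimension $n$. Moreover $\deg O_x$ is maximal among orbit closures of that dimension, because transversal intersections with a linear space persist under perturbation. Fix such an $x$. The complex orbit of a real point is closed [23], so $O_x$ is smooth.

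Split $P$ into its first $\kappa+2m+1$ rows $P_1$ and the remaining rows $P_2$. For generic $P_1$, the orbits of its rows span $\mathbb R^L$. Its kernel also avoids the secant and tangent directions of $O_x$ and the points of $O_x$ at infinity, since these form a set of dimension at most $2n$. Then $P_1$ maps $O_x$ isomorphically onto a smooth closed variety $W$ of the same degree. Fix such a $P_1$. The set of real points of $W$ is the compact connected manifold $W_{\mathbb R}=P_1\Theta x$.

Let $\mathcal Y$ be the set of real $y$ such that $P_1O_y$ has closure $W$. We show that $\mathcal Y$ has bounded dimension.

For $y\in\mathcal Y$ we have $\dim O_y=n$, so $\deg O_y\le\deg W$. Take a generic linear section of $W$ of codimension $n$ and pull it back to the projective closure $\overline{O_y}$. By Bézout's inequality [24, Ex. 8.4.2], the pullback has at most $\deg O_y$ irreducible components. It contains $e\deg W$ isolated affine points, where $e$ is the degree of the map $P_1:O_y\to W$. It also contains the intersection of $\overline{O_y}$ with the center of projection.

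Hence $e=1$ and that intersection is empty. The map $\overline{O_y}\to\overline W$ is therefore finite and birational, and it is an isomorphism over the smooth variety $W$.

In particular $\overline{O_y}$ and $\overline W$ have the same normalization, with the same hyperplane bundle. Let $\mathcal S$ be the space of sections of this bundle, viewed as functions on $W_{\mathbb R}$. It is finite-dimensional, contains the coordinate functions, and does not depend on $y$.

Evaluation embeds $W_{\mathbb R}$ in $\mathcal S^*$ as a compact spanning set. The linear maps preserving this set form a compact Lie group $\mathcal G$, which acts faithfully on $W_{\mathbb R}$. Since $\mathcal G$ preserves a Riemannian metric, $\dim\mathcal G\le n(n+1)/2$.

For $y\in\mathcal Y$, the linear action of $\Theta$ on $\overline{O_y}$ lifts to the normalization and preserves $\mathcal S$. It thus defines a homomorphism $\rho:\Theta\to\mathcal G$ with
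$$P_1gy=\rho(g)z,\qquad z=P_1y\in W_{\mathbb R}.$$
The left side, as a function of $g$, determines $y$ linearly, because the orbits of the rows of $P_1$ span $\mathbb R^L$. Homomorphisms between compact Lie groups fall into countably many conjugacy classes. So the pairs $(y,z)$ are covered by countably many smooth images of $\mathcal G\times W_{\mathbb R}$, a manifold of dimension at most $m(m+3)/2$.

Finally, suppose that $X_y=X_x$ and $y\notin\Theta x$. Then $y\in\mathcal Y$. Let $x(z)$ be the unique point of $\Theta x$ with $P_1x(z)=z$. Since $Py\in X_x=PO_x$, the matrix $P_2$ annihilates the nonzero vector $y-x(z)$. For a fixed vector, this condition has codimension equal to the number of rows of $P_2$, which exceeds $m(m+3)/2$. The set of such $P_2$ has measure zero, and Fubini's theorem completes the proof. ∎

### F. Final details of the proof of Theorem II.2

*Part 2.* Take $k$ from Lemma III.4 and $\delta=C\Delta$. For generic $(x,P)$ we have $k^n\delta/h_{X_x}(k)\le C$. By Lemma III.2 there is $D\le Ck$ such that, for all $y\in\mathbb C^L$,
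$$I_D(X_y)=I_D(X_x)\quad\Longrightarrow\quad X_y=X_x. \tag{III.6}$$
A generic pair also maximizes $h_{X_x}(D)$.

Suppose $\theta$ is spread and $(y,\theta')$ has the same first $2D$ moments as $(x,\theta)$. Lemma III.1 and (III.6) give $X_y=X_x$, and Lemma III.5 gives $y\in\Theta x$. Hence $\bar d\le2D\le C\log L/\log K$.

*Part 1.* We have $h_{O_x}(k)\ge h_{X_x}(k)$ for every $P$. Lemma III.4, applied with $K=\max(K_0,L)$, therefore gives $h_{O_x}(k)\ge ck^n\Delta$ for some $k\le C$ and generic $x$. So (III.6) holds for $P=I$ with $D\le C$.

Averaging the tensor $M^j_{x,\theta}$ over $\Theta$ gives the moment for the uniform distribution. Thus, if $(x,\theta)$ and $(y,\theta')$ have the same first $2D$ moments, so do $x$ and $y$ under the uniform distribution, which is spread. Lemma III.1 and (III.6) give $O_y=O_x$, and hence $y\in\Theta x$.

Now suppose only that the identity component $\Theta^0$ is semisimple. We have shown that the $\Theta^0$-invariants of degree at most $C$ cut out $\Theta^0x$. A sum of squares gives a single $\Theta^0$-invariant of degree at most $2C$ with this real zero set. The product of its translates over $\Theta/\Theta^0$ is a $\Theta$-invariant of bounded degree that vanishes exactly on $\Theta x$. Its value at the signal is determined by the moments, which proves the last assertion of the theorem.

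*Part 3.* Keep $\theta$ fixed and suppose $(K+1)^d\le L-m$. The polynomial map $y\mapsto(M^j_{y,\theta})_{1\le j\le d}$ has fewer than $(K+1)^d$ distinct coordinates, and it has constant rank near a generic $x$. Its fiber through $x$ then has dimension greater than $m$, so it is not contained in $\Theta x$. ∎

### G. The remaining proofs

*Proof of Proposition II.3.* There is a character $\chi:\Theta\to U(1)$ that is nontrivial on a central circle $S$. Let $V_0$ be a faithful representation, and let $\Theta$ act on $V_0\oplus\mathbb C\oplus\mathbb C$ by $\chi$ and $\chi^f$ on the last two coordinates $u_1,u_2$. Let $R_t$ multiply $u_2$ by $e^{it}$.

If $f$ is large in terms of $d$, the $S$-weight of a polynomial of degree at most $d$ determines its weight under $R_t$. The space $I_d(O_x)$ is $S$-invariant, so it is also $R_t$-invariant. Hence $R_t$ preserves the affine hull of the convex set
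$$\mathcal C=\{(M^j_{x,\theta'})_{j\le d}:\theta'\text{ arbitrary}\}.$$

The moment vector of a spread $\theta$ lies in the relative interior of $\mathcal C$. Otherwise a supporting functional would give a nonzero polynomial on $\Theta$ vanishing on the support of $\theta$. For small $t$, the image of this vector under $R_{-t}$ is therefore the moment vector of some $(x,\theta')$. Since $R_t$ commutes with $\Theta$, the pairs $(R_tx,\theta')$ and $(x,\theta)$ have the same first $d$ moments.

If $u_1u_2\ne0$ at $x$ and $t\ne0$ is small, the invariant $u_1^f\bar u_2$ shows that $R_tx\notin\Theta x$. ∎

*Proof of Corollary II.4.* Take $D$ as in part 1. For $y\in\mathbb C^L$, consider the bilinear form
$$(f,f')\mapsto\int_\Theta f(gy)f'(gy)\,dg$$
on polynomials of degree at most $D$. Its entries are invariants of degree at most $2D$ in $y$. Its kernel contains $I_D(O_y)$, with equality for real $y$ and hence for generic complex $y$.

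Suppose $y$ shares these invariants with a generic complex $x$. Then $I_D(O_y)\subset I_D(O_x)$. Maximality of $h_{O_x}(D)$ gives equality, and Lemmas III.2 and III.4 give $O_y=O_x$. Every rational invariant is thus constant on the generic fibers of the map defined by the invariants of degree at most $2D$. In characteristic zero, this means that it is a rational function of them. ∎

*Proof of Proposition II.5.* Let $B$ be the highest frequency, and let $\pi_l$ be the real orthogonal representation on $\mathcal H_l$. Write $y_*$ for the component of $y$ in one fixed copy of $\mathcal H_B$. For $l\le B$ define
$$\Phi_l(y)=\int\langle gx_*,y_*\rangle^7\,\pi_l(g)\,dg.$$
This matrix polynomial has degree $7$ and satisfies $\Phi_l(gy)=\pi_l(g)\Phi_l(y)$.

We first show that every $\Phi_l(x)$ is invertible for generic $x$. The determinants are polynomials in $x_*$, so one example suffices. Take $x_*$ uniform on the unit sphere. At rotation angle $t$, the normalized character of $\pi_B$ satisfies $|\varphi|\le C/(1+Bt)$, so $\int\varphi^6\le CB^{-3}$. Concentration on the sphere gives
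$$\mathbb E\int\big|\langle gx_*,x_*\rangle^7-\varphi(g)^7\big|\,dg\le C\Big(B^{-1/2}\int\varphi^6+B^{-7/2}\Big)\le CB^{-7/2}.$$

On the other hand,
$$\int\varphi^7\pi_l=\frac{\nu_l}{(2l+1)(2B+1)^7}\,I,$$
where $\nu_l$ is the multiplicity of $\pi_l$ in $\pi_B^{\otimes7}$. In the Clebsch–Gordan rule, we may choose the first four intermediate frequencies freely in $[B,2B]$ and the fifth in $[B,B+l]$. Thus $\nu_l\ge B^4(l+1)$, and the scalar above is at least $cB^{-3}$. For large $B$ it exceeds the error $CB^{-7/2}$ for all $l$ simultaneously.

The rest is frequency marching, as in [6], [7]. Put $A_l(y)=\Phi_l(y)\Phi_l(x)^{-1}$, so that $A_l(x)=I$. Let $T_l:\mathcal H_l\otimes\mathcal H_1\to\mathcal H_{l+1}$ be an equivariant surjection. The entries of
$$A_l^TA_l,\qquad\det A_1,\qquad A_{l+1}^TT_l(A_l\otimes A_1)$$
are invariants of degree at most $21$.

Suppose $y$ shares all invariants of degree at most $21$ with $x$. Then each $A_l(y)$ is orthogonal, and $A_1(y)=\pi_1(g)$ for some $g\in SO(3)$. The third family gives $A_{l+1}(y)T_l=T_l(A_l(y)\otimes A_1(y))$, so $A_l(y)=\pi_l(g)$ for $1\le l\le B$ by induction.

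If $y_i$ is any component of $y$ of frequency $l\ge1$, then $A_l(y)^Ty_i$ is an invariant of degree $8$, and hence equals $x_i$. Components of frequency $0$ are themselves invariant. Therefore $y=gx$. For every $\theta$, the first $21$ moments determine all the invariants used. ∎
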